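\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Distributed Constraint-Coupled Optimization:\\
A Short Convergence Proof via ADMM Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a primal-dual method of Messilem, Carnevale, and Carli, in which networked agents minimize a separable cost under a coupling equality constraint and estimate the required global quantities by ADMM-consensus. We give an elementary, self-contained proof of its linear convergence under the original assumptions. The proof shows that an unweighted sum of three squares, measuring the distance to the saddle point, the optimality residual, and the ADMM residual, shrinks by a fixed factor at every iteration. It needs no equilibrium map, spectral decomposition of the consensus dynamics, Lyapunov equation, or singular perturbation theorem.
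\end{abstract}

\section{Introduction}

In resource allocation, network flow control, and power system operation, each unit of a network has its own decision variable and cost, while a balance equation ties all the decisions together. Distributed algorithms for such constraint-coupled problems often pair an optimization step with a consensus protocol that estimates the constraint violation, see, e.g., \citet{falsone}.

This paper concerns the algorithm of \citet{messilem}, which pairs a primal-dual gradient step with a consensus protocol based on the alternating direction method of multipliers (ADMM) \citep{bc22}. Their main theorem states that the synchronous algorithm converges linearly from every initial condition if the step size is small enough.

Their proof, the only one we know of, has three layers. The centralized method is handled by a Lyapunov matrix with a primal-dual cross term, tuned through Schur complements as in \citet{quli19}. The consensus protocol is handled through the spectral structure of its iteration matrix \citep{bcst21,carnevale25}: one splits off the eigenspace of the eigenvalue one, constructs an equilibrium map for the remaining part, checks that it reproduces the desired averages, and solves a Lyapunov equation. The two parts are then joined by the singular perturbation theorem of \citet{carnevale24}. A simpler interconnection theorem is now available \citep{carnevale26}. To apply it, one must still show that the fast dynamics has a Lipschitz family of fixed-point sets and contracts toward them, and find a suitable metric for the reduced dynamics.

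We give a direct proof that constructs none of these objects. Its main step is to describe the consensus protocol by its \emph{residual}, that is, by the rescaled increment of its state. Two identities show that the tracking error is a linear function of the residual. Moreover, no nonzero residual is left fixed by the protocol, so the residual contracts in the Euclidean norm and there is no marginally stable part to remove. The primal-dual step is treated by applying one monotonicity inequality twice. Together, these facts yield a Lyapunov function with no weights to tune. The proof invokes no earlier convergence result and, unlike the original one, does not use the Hessian of the cost, whose existence is not among the assumptions.

Several ingredients are known. The sum of the squared distance to the saddle point and the squared norm of the vector field was used by \citet[Th.~5.1]{cherukuri} for continuous-time saddle-point dynamics with twice differentiable costs. Our Lemma~\ref{lem:opt} is a discrete-time version of that idea; for other analyses of the centralized method, see \citet{duhu} and \citet{alghunaim}. Residual monotonicity and linear convergence of averaged iterations are classical topics \citep{davisyin,bauschke}, and error bounds in terms of the residual were used for distributed ADMM by \citet{bdfj25}. The vectors left fixed by the protocol are described in \citet[Lemma~IV.1]{carnevale25}. Closing a proof with a small comparison matrix is also standard \citep{quli18}, and our step-size bound has the same form as the one in \citet[Th.~1]{carnevale26}. Our contribution is to carry out the whole analysis in terms of the two residuals, which is what makes it short.

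\paragraph*{Notation}
We write $\col(\cdot)$ for vertical concatenation and $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm. The matrix $\1\in\R^{Nm\times m}$ consists of $N$ stacked copies of $I_m$. For $\lambda=\col(\lambda_1,\dots,\lambda_N)$, a bar denotes the block average, $\bar\lambda:=\frac1N\sum_i\lambda_i$. The orthogonal projector $J:=I-\frac1N\1\1\T$ satisfies $J\lambda=\lambda-\1\bar\lambda$.

\section{Problem formulation}

Agents $1,\dots,N$ are the nodes of a connected undirected graph. Agent $i$ has neighbor set $\cN_i$ and degree $\deg_i:=|\cN_i|$. The symbol $\sum_{i,j}$ denotes a sum over all ordered pairs with $j\in\cN_i$, so each edge is counted in both directions. The common goal is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x):=\sum_{i=1}^N f_i(x_i)
\qquad\text{subj.\ to}\qquad Ax:=\sum_{i=1}^N A_ix_i=b,
\end{equation}
where $x=\col(x_1,\dots,x_N)$, $x_i\in\R^{n_i}$, and $A_i\in\R^{m\times n_i}$. Agent $i$ holds a share $b_i$ of the right-hand side, with $\sum_i b_i=b$; one may take $b_i=b/N$. The hypotheses are those of \citet{messilem}.

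\begin{assumption}\label{ass:cost}
For some $\mu,c>0$, the cost $f$ is $\mu$-strongly convex and every gradient $\nabla f_i$ is $c$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:rank}
The rows of $A$ are linearly independent.
\end{assumption}

Problem~\eqref{eq:problem} is then feasible and has a unique minimizer $x^\star$. Since $\nabla f(x^\star)$ is orthogonal to $\ker A$ and $A\T$ is injective, there is exactly one $\lambda^\star\in\R^m$ with
\begin{equation}\label{eq:kkt}
\nabla f(x^\star)+A\T\lambda^\star=0,\qquad Ax^\star=b.
\end{equation}
Each agent keeps a copy $\lambda_i\in\R^m$ of the multiplier. Given $\kappa>0$, the agents seek the saddle point $\chi^\star:=\col(x^\star,\1\lambda^\star)$ of
\[
\mathcal L(x,\lambda):=f(x)+\bar\lambda\T(Ax-b)-\tfrac{\kappa}{2}\norm{J\lambda}^2 .
\]

\section{Distributed Algorithm Design}

We recall the construction of \citet{messilem}. Let $\chi:=\col(x,\lambda)$. Gradient descent-ascent on $\mathcal L$ with step size $\gamma>0$ is the iteration $\chi^{t+1}=\chi^t-\gamma F(\chi^t)$, where
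\begin{equation}\label{eq:F}
F(\chi):=\begin{bmatrix}F_x(\chi)\\ F_\lambda(\chi)\end{bmatrix}
:=\begin{bmatrix}\nabla f(x)+A\T\bar\lambda\\[2pt]
\kappa J\lambda-\frac1N\1(Ax-b)\end{bmatrix}.
\end{equation}
We call $F$ the optimality residual. It is Lipschitz, and $F(\chi^\star)=0$ by~\eqref{eq:kkt}.

The only nonlocal information in $F$ is the average $\bar u=\col(\frac1N(Ax-b),\bar\lambda)$ of the signals $u_i:=\col(A_ix_i-b_i,\lambda_i)$. In Algorithm~\ref{alg}, agent $i$ replaces $\bar u$ by an estimate $y_i=\col(y_{i,x},y_{i,\lambda})\in\R^{2m}$. The estimate is produced by ADMM-consensus with penalty $\rho>0$ and relaxation parameter $\beta\in(0,1)$.

\begin{algorithm}[ht]
\caption{Primal-dual method with ADMM-consensus (agent $i$)}\label{alg}
\begin{algorithmic}
\State Choose any $x_i^0\in\R^{n_i}$, $\lambda_i^0\in\R^m$, and $z_{ij}^0\in\R^{2m}$, $j\in\cN_i$.
\For{$t=0,1,\dots$}
\State $u_i^t=\col(A_ix_i^t-b_i,\ \lambda_i^t)$
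\State $y_i^t=\frac{1}{1+\rho\deg_i}\big(u_i^t+\sum_{j\in\cN_i}z_{ij}^t\big)$
\State $x_i^{t+1}=x_i^t-\gamma\big(\nabla f_i(x_i^t)+A_i\T y_{i,\lambda}^t\big)$
\State $\lambda_i^{t+1}=\lambda_i^t+\gamma\big(\kappa(y_{i,\lambda}^t-\lambda_i^t)+y_{i,x}^t\big)$
\State send $2\rho y_i^t-z_{ij}^t$ to each $j\in\cN_i$
\State $z_{ij}^{t+1}=(1-\beta)z_{ij}^t+\beta\big(2\rho y_j^t-z_{ji}^t\big)$ for each $j\in\cN_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The pseudocode in \citet{messilem} has three misprints, which we resolve by following equations (4), (7), and (9b) of that paper. First, it writes $\alpha$ for $\beta$. Second, it has $b$ in place of $b_i$, which would enforce $Ax=Nb$. Third, it reverses the sign of the multiplier step. With the reversed sign, the case $N=1$, $f(x)=x^2/2$, $A=1$, $b=0$ is a linear iteration with the unstable eigenvalue $1+\gamma(\sqrt5-1)/2$.
\end{remark}

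The following result is Theorem~1 of \citet{messilem}.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:cost} and~\ref{ass:rank} hold, and fix any $\kappa,\rho>0$ and $\beta\in(0,1)$. There is $\bar\gamma>0$ such that, whenever $\gamma\in(0,\bar\gamma)$, every trajectory of Algorithm~\ref{alg} satisfies
\[
\left\lVert\begin{bmatrix}x^t-x^\star\\ \lambda^t-\1\lambda^\star\end{bmatrix}\right\rVert
\le a_1\exp(-a_2t),\qquad t=0,1,\dots,
\]
where $a_1>0$ does not depend on $\gamma$, and $a_2>0$ does not depend on the initial condition.
\end{theorem}

We prove Theorem~\ref{th:main} in Section~\ref{sec:proof}.

\section{Distributed Algorithm Analysis}

Section~\ref{sec:ref} rewrites the algorithm in terms of residuals. Sections~\ref{sec:opt} and~\ref{sec:cons} give one lemma for each of its two parts, and Section~\ref{sec:proof} combines them. The constants $\ell,a,\gamma_0,\theta,K,C,C_1,C_2$ below depend only on the problem data, the graph, and $\kappa,\rho,\beta$.

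\subsection{Algorithm Reformulation}\label{sec:ref}

For arbitrary $u=(u_i)$ and $z=(z_{ij})$ with blocks in $\R^{2m}$, define the estimates $y=y(u,z)$ and the \emph{ADMM residual} $r=r(u,z)$ by
\begin{subequations}\label{eq:yr}
\begin{align}
(1+\rho\deg_i)\,y_i&=u_i+\sum_{j\in\cN_i}z_{ij},\label{eq:y}\\
r_{ij}&=2\rho y_j-z_{ij}-z_{ji}.\label{eq:r}
\end{align}
\end{subequations}
Both are linear in the pair $(u,z)$. With $r^t:=r(u^t,z^t)$, Algorithm~\ref{alg} becomes
\begin{equation}\label{eq:system}
\chi^{t+1}=\chi^t-\gamma\big(F(\chi^t)+e^t\big),\qquad z^{t+1}=z^t+\beta r^t.
\end{equation}
Here $e^t$ is a fixed linear function of the tracking errors $y_i^t-\bar u^t=:\col(\varepsilon_{i,x}^t,\varepsilon_{i,\lambda}^t)$. Its $x_i$-block is $A_i\T\varepsilon_{i,\lambda}^t$, and its $\lambda_i$-block is $-\kappa\varepsilon_{i,\lambda}^t-\varepsilon_{i,x}^t$.

\subsection{Optimization-Oriented Part Analysis}\label{sec:opt}

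We measure the progress of the centralized step by
\[
W(\chi):=\norm{\Phi(\chi)},\qquad \Phi(\chi):=\col\big(\chi-\chi^\star,\ F(\chi)\big).
\]
Let $\ell>0$ be a Lipschitz constant of $\Phi$, and hence of $W$.

\begin{lemma}\label{lem:opt}
There are $a>0$ and $\gamma_0\in(0,1/a]$ such that
\[
W\big(\chi-\gamma F(\chi)\big)\le(1-a\gamma)\,W(\chi)
\]
for all $\chi\in\R^{n+Nm}$ and $\gamma\in(0,\gamma_0]$.
\end{lemma}

The proof is in Appendix~\ref{app}. To first order in $\gamma$, the decrease of $\norm{\chi-\chi^\star}^2$ controls $x-x^\star$ and $J\lambda$. The decrease of $\norm{F}^2$ controls $F_x$ and, through it, the remaining error $\bar\lambda-\lambda^\star$.

\subsection{Consensus-Oriented Part Analysis}\label{sec:cons}

The residual determines the tracking errors, and it contracts when the input $u$ is held fixed.

\begin{lemma}\label{lem:cons}
There is $\theta\in[0,1)$ such that, for all $(u,z)$, with $y=y(u,z)$ and $r=r(u,z)$:
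\begin{enumerate}
\item[(i)] each $y_i-\bar u$ is a linear function of $r$, with coefficients depending only on the graph and $\rho$;
\item[(ii)] $\norm{r(u,z+\beta r)}\le\theta\norm{r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Equations~\eqref{eq:yr} give
\[
r_{ij}-r_{ji}=2\rho(y_j-y_i),\qquad
\sum_{i,j}r_{ij}=2\sum_i\Big(\rho\deg_i y_i-\sum_{j\in\cN_i}z_{ij}\Big)=2N(\bar u-\bar y).
\]
Since the graph is connected, summing the first identity along paths expresses every difference $y_i-y_k$, and hence $y_i-\bar y$, linearly in $r$. The second identity does the same for $\bar y-\bar u$.

(ii) Let $h:=y(0,r)$, so that $\sum_{i\in\cN_j}r_{ji}=(1+\rho\deg_j)h_j$. By linearity,
\begin{equation}\label{eq:next}
r(u,z+\beta r)=r+\beta\,r(0,r)=(1-\beta)r+\beta w,\qquad w_{ij}:=2\rho h_j-r_{ji}.
\end{equation}
Expanding the squares, we get
\begin{equation}\label{eq:w}
\norm{w}^2=\norm{r}^2+\sum_j\big(4\rho^2\deg_j-4\rho(1+\rho\deg_j)\big)\norm{h_j}^2
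=\norm{r}^2-4\rho\norm{h}^2 .
\end{equation}
Thus $\norm{w}\le\norm{r}$. Since $0<\beta<1$ and the squared norm is strictly convex, the vector~\eqref{eq:next} is strictly shorter than $r$ unless $w=r$.

Suppose that $w=r$. Then $h=0$ by~\eqref{eq:w}. Hence $r_{ij}=w_{ij}=-r_{ji}$, and $\sum_{i\in\cN_j}r_{ij}=-\sum_{i\in\cN_j}r_{ji}=0$ for every $j$. Taking the inner product of~\eqref{eq:r} with $r$ gives
\[
\norm{r}^2=2\rho\sum_j y_j\T\sum_{i\in\cN_j}r_{ij}-\sum_{i,j}z_{ij}\T(r_{ij}+r_{ji})=0 .
\]
So the linear map $r\mapsto(1-\beta)r+\beta w$ strictly shortens every nonzero residual. The residuals form a finite-dimensional subspace, namely the range of $(u,z)\mapsto r(u,z)$. By compactness of its unit sphere, the norm $\theta$ of the map on this subspace is less than one.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Let $\gamma\in(0,\gamma_0]$ and $W^t:=W(\chi^t)$. By Lemma~\ref{lem:cons}(i), $\norm{e^t}\le C_1\norm{r^t}$ for some $C_1>0$. Since $W$ is $\ell$-Lipschitz, \eqref{eq:system} and Lemma~\ref{lem:opt} give
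\[
W^{t+1}\le(1-a\gamma)W^t+\ell C_1\gamma\norm{r^t}.
\]
By linearity, $r^{t+1}=r(u^t,z^t+\beta r^t)+r(u^{t+1}-u^t,0)$. The last term is a fixed linear function of $\chi^{t+1}-\chi^t=-\gamma(F(\chi^t)+e^t)$, and $\norm{F(\chi^t)}\le W^t$. Hence, by Lemma~\ref{lem:cons}(ii), for some $C_2>0$,
\[
\norm{r^{t+1}}\le\theta\norm{r^t}+C_2\gamma\big(W^t+C_1\norm{r^t}\big).
\]
With $C:=\max\{\ell C_1,C_2,C_1C_2\}$, we obtain the componentwise inequality
\begin{equation}\label{eq:comparison}
\begin{bmatrix}W^{t+1}\\ \norm{r^{t+1}}\end{bmatrix}
\le M\begin{bmatrix}W^{t}\\ \norm{r^{t}}\end{bmatrix},\qquad
M:=\begin{bmatrix}1-a\gamma& C\gamma\\ C\gamma&\theta+C\gamma\end{bmatrix}.
\end{equation}
The leading principal minors of $I-M$ are $a\gamma$ and $\gamma\big(a(1-\theta)-C(a+C)\gamma\big)$. Both are positive when
\[
0<\gamma<\bar\gamma:=\min\Big\{\gamma_0,\ \frac{a(1-\theta)}{C(a+C)}\Big\}.
\]
For such $\gamma$, the largest eigenvalue $q$ of the symmetric matrix $M$ is less than one. Since $M$ is $2\times2$ with positive trace, $\norm{M}=q>0$. Taking norms in~\eqref{eq:comparison}, whose left side is nonnegative, shows that
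\begin{equation}\label{eq:V}
V^t:=\norm{\chi^t-\chi^\star}^2+\norm{F(\chi^t)}^2+\norm{r^t}^2
\qquad\text{satisfies}\qquad V^{t+1}\le q^2V^t .
\end{equation}
Therefore $\norm{\chi^t-\chi^\star}\le q^t\sqrt{V^0}$. The theorem follows with $a_2=-\ln q$ and any positive $a_1\ge\sqrt{V^0}$.\qed

\begin{remark}
The same proof covers redundant constraints. Replace Assumption~\ref{ass:rank} by feasibility of~\eqref{eq:problem}, with $A\ne0$. Let $X^\star$ be the affine set of all points $\col(x^\star,\1\lambda^\star)$ satisfying~\eqref{eq:kkt}, and replace $W$ by its minimum over $\chi^\star\in X^\star$, which is still $\ell$-Lipschitz. In Appendix~\ref{app}, take the $\chi^\star$ nearest to $\chi$. Then $\bar\lambda-\lambda^\star$ is orthogonal to $\ker A\T$, so~\eqref{eq:dual} holds with $\sigma$ the smallest nonzero singular value of $A$. The rank is used nowhere else. Thus $W^t$ and $\norm{r^t}$ decay geometrically, and so do the increments $\chi^{t+1}-\chi^t$. It follows that $\chi^t$ converges linearly to a point of $X^\star$.
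\end{remark}

\section{Conclusions}

We proved the linear convergence theorem of \citet{messilem} by showing that the sum of squares~\eqref{eq:V} contracts at each iteration. Working with the ADMM residual removes the need to locate the equilibria of the consensus protocol or to decompose its state. Like the original theorem, the result concerns synchronous updates over reliable links; the asynchronous variant proposed in the same paper is not analyzed here.

\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app}

Define the quadratic form $Q(\chi):=\mu\norm{x}^2+\kappa\norm{J\lambda}^2$. For all $\chi,\chi'$ we have
\begin{equation}\label{eq:mono}
(\chi-\chi')\T\big(F(\chi)-F(\chi')\big)\ge Q(\chi-\chi'),
\end{equation}
because the two terms containing $A$ cancel and $f$ is $\mu$-strongly convex.

Fix $\chi$, and set $\chi^+:=\chi-\gamma F(\chi)$ and $S:=Q(\chi-\chi^\star)+Q(F(\chi))$. Applying~\eqref{eq:mono} to the pairs $(\chi,\chi^\star)$ and $(\chi,\chi^+)$ gives
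\[
\Phi(\chi)\T\big(\Phi(\chi)-\Phi(\chi^+)\big)
=\gamma(\chi-\chi^\star)\T F(\chi)+\tfrac1\gamma(\chi-\chi^+)\T\big(F(\chi)-F(\chi^+)\big)
\ge\gamma S .
\]
Also, $\norm{\Phi(\chi)-\Phi(\chi^+)}\le\ell\gamma\norm{F(\chi)}\le\ell\gamma W(\chi)$. Expanding the square, we get
\begin{equation}\label{eq:descent}
W(\chi^+)^2\le(1+\ell^2\gamma^2)W(\chi)^2-2\gamma S .
\end{equation}

It remains to bound $S$ from below. By definition,
\[
S\ge\mu\norm{x-x^\star}^2+\kappa\norm{J\lambda}^2+\mu\norm{F_x(\chi)}^2 .
\]
By~\eqref{eq:kkt} and~\eqref{eq:F}, $A\T(\bar\lambda-\lambda^\star)=F_x(\chi)-\big(\nabla f(x)-\nabla f(x^\star)\big)$. Let $\sigma^2$ be the smallest eigenvalue of $AA\T$, which is positive by Assumption~\ref{ass:rank}. Since $\nabla f$ is $c$-Lipschitz, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:dual}
\sigma^2\norm{\bar\lambda-\lambda^\star}^2
\le\big(\norm{F_x(\chi)}+c\norm{x-x^\star}\big)^2\le\frac{1+c^2}{\mu}\,S .
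\end{equation}
Consequently,
\[
\norm{\chi-\chi^\star}^2=\norm{x-x^\star}^2+\norm{J\lambda}^2+N\norm{\bar\lambda-\lambda^\star}^2\le KS,
\qquad K:=\frac1\mu+\frac1\kappa+\frac{N(1+c^2)}{\mu\sigma^2}.
\]
Since $\Phi(\chi^\star)=0$, we have $W(\chi)\le\ell\norm{\chi-\chi^\star}$. Hence $S\ge2aW(\chi)^2$ with $a:=1/(2\ell^2K)$. For $0<\gamma\le\gamma_0:=\min\{2a/\ell^2,\,1/a\}$, inequality~\eqref{eq:descent} now gives
\[
W(\chi^+)^2\le(1-2a\gamma)W(\chi)^2\le(1-a\gamma)^2W(\chi)^2,
\]
and the lemma follows by taking square roots.\qed

\begin{thebibliography}{99}

\bibitem[Alghunaim and Sayed(2020)]{alghunaim}
Alghunaim, S.A. and Sayed, A.H. (2020).
Linear convergence of primal-dual gradient methods and their performance in distributed optimization.
\emph{Automatica}, 117. arXiv:1904.01196.

\bibitem[Bastianello and Carli(2022)]{bc22}
Bastianello, N. and Carli, R. (2022).
ADMM for dynamic average consensus over imperfect networks.
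\emph{IFAC-PapersOnLine}, 55(13).

\bibitem[Bastianello et~al.(2021)]{bcst21}
Bastianello, N., Carli, R., Schenato, L., and Todescato, M. (2021).
Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence.
\emph{IEEE Transactions on Automatic Control}, 66(6). arXiv:1901.09252.

\bibitem[Bastianello et~al.(2025)]{bdfj25}
Bastianello, N., Deplano, D., Franceschelli, M., and Johansson, K.H. (2025).
Robust online learning over networks.
\emph{IEEE Transactions on Automatic Control}, 70(2).

\bibitem[Bauschke et~al.(2015)]{bauschke}
Bauschke, H.H., Noll, D., and Phan, H.M. (2015).
Linear and strong convergence of algorithms involving averaged nonexpansive operators.
\emph{Journal of Mathematical Analysis and Applications}, 421(1). arXiv:1402.5460.

\bibitem[Carnevale et~al.(2024)]{carnevale24}
Carnevale, G., Mimmo, N., and Notarstefano, G. (2024).
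A unifying system theory framework for distributed optimization and games.
arXiv:2401.12623.

\bibitem[Carnevale et~al.(2025)]{carnevale25}
Carnevale, G., Bastianello, N., Notarstefano, G., and Carli, R. (2025).
ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks.
\emph{IEEE Transactions on Automatic Control}. arXiv:2309.14142.

\bibitem[Carnevale et~al.(2026)]{carnevale26}
Carnevale, G., Bastianello, N., Schenato, L., Notarstefano, G., and Carli, R. (2026).
Timescale separation through the lens of operator theory.
arXiv:2608.02443.

\bibitem[Cherukuri et~al.(2018)]{cherukuri}
Cherukuri, A., Mallada, E., Low, S., and Cort\'es, J. (2018).
The role of convexity in saddle-point dynamics: Lyapunov function and robustness.
\emph{IEEE Transactions on Automatic Control}, 63(8). arXiv:1608.08586.

\bibitem[Davis and Yin(2016)]{davisyin}
Davis, D. and Yin, W. (2016).
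Convergence rate analysis of several splitting schemes.
In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer.

\bibitem[Du and Hu(2019)]{duhu}
Du, S.S. and Hu, W. (2019).
Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity.
In \emph{Proceedings of AISTATS}. arXiv:1802.01504.

\bibitem[Falsone et~al.(2020)]{falsone}
Falsone, A., Notarnicola, I., Notarstefano, G., and Prandini, M. (2020).
Tracking-ADMM for distributed constraint-coupled optimization.
\emph{Automatica}, 117.

\bibitem[Messilem et~al.(2025)]{messilem}
Messilem, A.M., Carnevale, G., and Carli, R. (2025).
Distributed constraint-coupled optimization: Harnessing ADMM-consensus for robustness.
arXiv:2502.06763.

\bibitem[Qu and Li(2018)]{quli18}
Qu, G. and Li, N. (2018).
Harnessing smoothness to accelerate distributed optimization.
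\emph{IEEE Transactions on Control of Network Systems}, 5(3).

\bibitem[Qu and Li(2019)]{quli19}
Qu, G. and Li, N. (2019).
On the exponential stability of primal-dual gradient dynamics.
\emph{IEEE Control Systems Letters}, 3(1). arXiv:1803.01825.

\end{thebibliography}

\end{document}
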